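\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{discussion}{Discussion}
\newcommand{\ps}{\mathsf{p}}
\newcommand{\tr}{\mathtt{Tr}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Real}{\operatorname{Re}}
\allowdisplaybreaks
\title{Sampling a Tunable Bandpass Signal at Fixed Times:\\ Distortion versus Tuning Range}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A real bandpass signal is sampled in noise at times that are fixed before the position of its band is known. Only the decoder is told the band. Let $\rho>2$ be the sampling rate and $R$ the tuning range, both measured in bandwidths, and put $h=\sqrt{(2/\rho)\ln R}$. For periodic signals with a large number $N$ of harmonics and $2\le R\le e^N$, we show that every sampling set amplifies the noise by at least a constant times $e^h/(1+h)$ for some band. For each $\eta>0$, one sampling set keeps the amplification below a constant times $e^{(1+\eta)\rho h/(\rho-2)}$ for all bands in the range. Thus the optimal amplification is $\exp\Theta(\sqrt{\ln R})$ at every fixed rate above the Landau rate, and the constant in the exponent is determined within a factor $\rho/(\rho-2)$. For Gaussian signals, the expected distortion can be held within a constant factor of the known-band optimum, at all noise levels, until $\ln R$ reaches the order of $\ln^2N$, and no further. For $\rho>4$ there are tuning ranges in which this is possible for the mean of the distortion but not for its variance. The amplification bounds extend to finite-energy signals on the line, where every fixed multicoset pattern loses a power of $R$.
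\end{abstract}

\section{Introduction}

A real signal occupying one band of width $W$ can be recovered stably from $2W$ samples per second, and from no fewer \cite{Kohlenberg,Landau}. The classical schemes that approach this rate are tuned to the band. Uniform sampling at any given rate folds some bands onto their mirror images \cite{Vaughan}, and second-order sampling has forbidden offsets that move with the carrier \cite{Kohlenberg,Lin}. A receiver with a fixed clock pattern cannot make such adjustments.

Mohammadi and Marvasti \cite{MM} studied the best sampling times for a noisy Gaussian periodic signal with $N$ consecutive harmonics. They found that with at most $N$ samples, one choice of times is optimal wherever the band lies. They also observed that this independence is absent from their solution for $2N$ or more samples, which is the regime where the whole signal can be recovered. In this paper we ask what it costs to insist on one sampling set for all band positions in that regime.

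\textbf{System Model:} The signal has $N$ consecutive harmonics, starting at an index $N_1$ that may be anywhere in $[1,RN]$. We take $M=\lfloor\rho N\rfloor$ noisy samples per period, at times that do not depend on $N_1$. The decoder knows $N_1$. The value $\rho=2$ is the Landau rate. Following \cite{MM}, we track both the mean and the variance of the distortion. We also track the worst-case noise amplification $\kappa$, which is the usual stability constant of a sampling set.

\textbf{Overview of Main Results:} Put $h=\sqrt{(2/\rho)\ln R}$. For fixed $\rho>2$, large $N$ and $2\le R\le e^N$, we prove the following.
\begin{itemize}
\item The smallest $\kappa$ that can be guaranteed over the tuning range satisfies, as $R\to\infty$,
\[
(1-o(1))\,h\ \le\ \ln\kappa\ \le\ (1+o(1))\,\frac{\rho}{\rho-2}\,h .
\]
It is therefore unbounded, but it grows more slowly than every power of $R$.
\item Let $R=\exp(\alpha\ln^2N)$. If $\alpha<(\rho-2)^2/(8\rho)$, one sampling set has expected distortion within a constant factor of the known-band optimum, for every band in the range and every noise level. If $\alpha>\rho/8$, every sampling set loses a power of $N$ for some band and noise level.
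\item The same holds for the variance of the distortion, with both values of $\alpha$ divided by four.
\end{itemize}
For an unlimited tuning range and odd $N$ we find the minimax distortion exactly. We also carry the bounds on $\kappa$ over to finite-energy signals on the line.

The factor $\rho/(\rho-2)$ between the two exponents tends to one at high rates, but we do not close this gap for any fixed $\rho$. Our sampling sets come from a probabilistic existence argument, and the constants are not optimized.

\textbf{Proof technique:} The converse applies Dirichlet's approximation theorem to a sharply concentrated pulse. The construction uses pairs of samples with independent jitter. Its key ingredient is an inequality which says that a polynomial with a high peak has a large sum of logarithms on an oversampled grid. The inequality has the same leading constant as the pulse, which is why the two exponents agree at high rates.

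\textbf{Related works:} For a known band, optimal times are studied in \cite{MM}, and optimal stability bounds for two equal intervals are studied in \cite{Redundancy}. In both, the sampling set may depend on the position of the bands.

Multicoset patterns that serve many spectra were introduced in \cite{Feng} and developed in \cite{Venkataramani,Mishali}. A fixed pattern with $p$ cosets has $\kappa$ at least of order $R^{1/p}$; see Discussion \ref{disc:coset}. Olevskii and Ulanovskii \cite{OU} and Matei and Meyer \cite{Matei} constructed sets that are stable for every compact spectrum of measure below their density. Those theorems cover far more general spectra than ours, but their constants depend on the spectrum. We know of no earlier determination of how fast the best constant must grow, even for one tunable band. Chen, Goldsmith and Eldar \cite{Chen} found the minimax capacity loss of universal samplers in a model that permits linear preprocessing, whereas we allow point samples only.

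Several of our tools are classical. The pulse is a damped version of the function of van der Maas \cite{Maas}. Lemma \ref{lem:schur} follows from Schur's algorithm and the nonlinear Plancherel identity \cite{Tao}. Perturbed grids are handled by the Taylor argument of Duffin and Eachus \cite{Duffin}. Comparing small-ball probabilities with the volume of the possible null vectors is standard in the study of smallest singular values \cite{LPRT}. We use the local lemma \cite{EL} in the conditional form stated in \cite{HSS}.

\textbf{Organization of the Paper:} Section \ref{sec:def} sets up the problem, and Section \ref{sec:overview} outlines the arguments. Section \ref{sec:main} states the results for periodic signals, and Section \ref{sec:ext} treats the real line. Appendix \ref{app:tools} collects auxiliary facts, and Appendix \ref{app:proofs} contains the proofs.

\section{Problem Definition}\label{sec:def}

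We measure time in inverse bandwidths, so that the period equals $N$. With $N_1\ge1$ and $N_2=N_1+N-1$, the signal is
\begin{equation}\label{eq:signal}
S(t)=\sum_{\ell=N_1}^{N_2}\Big[A_\ell\cos\frac{2\pi\ell t}{N}+B_\ell\sin\frac{2\pi\ell t}{N}\Big],
\end{equation}
where the coefficients are independent $\mathcal N(0,\ps)$ variables. For a sampling set $\cT=(t_1,\dots,t_M)$, the decoder receives $S(t_j)+Z_j$, with independent $\mathcal N(0,\sigma^2)$ noise, and outputs the conditional mean $\hat S$. Let $\mathsf D$ and $\mathsf V$ be the mean and the variance of $\frac1N\int_0^N|S-\hat S|^2dt$. A passive filter in front of the sampler cannot reduce either quantity \cite[Theorem 2]{MM}, so we use none.

Let $Q$ be the $M\times2N$ matrix that maps the coefficients to the noiseless samples. Put
\[
G=\frac2MQ^\dagger Q,\qquad \gamma=\frac{M\ps}{2\sigma^2}.
\]
The eigenvalues $\lambda_1,\dots,\lambda_{2N}$ of $G$ have mean one. The error covariance is $\ps(I+\gamma G)^{-1}$, and so
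\begin{equation}\label{eq:DV}
\mathsf D=\frac{\ps}{2}\sum_i\frac1{1+\gamma\lambda_i}\ \ge\ \mathsf D_0:=\frac{N\ps}{1+\gamma},\qquad
\mathsf V=\frac{\ps^2}{2}\sum_i\frac1{(1+\gamma\lambda_i)^2}\ \ge\ \mathsf V_0:=\frac{N\ps^2}{(1+\gamma)^2}.
\end{equation}
These two inequalities are Lower bound 2 of \cite{MM}.\footnote{The variance in \cite{MM} carries an extra factor of two, which does not affect the ratios used here.} We measure the loss against them by
\[
\Gamma_q(\cT,N_1)=\frac1{2N}\tr\,G^{-q}\qquad(q=1,2),
\]
with the value $\infty$ if $G$ is singular. The meaning of these numbers is that
\begin{equation}\label{eq:ratio}
\Gamma_1=\sup_{\sigma>0}\frac{\mathsf D}{\mathsf D_0},\qquad \Gamma_2=\sup_{\sigma>0}\frac{\mathsf V}{\mathsf V_0}.
\end{equation}
Indeed, convexity gives $\big(\frac{1+\gamma}{1+\gamma\lambda}\big)^q\le\frac1{1+\gamma}+\frac{\gamma}{1+\gamma}\lambda^{-q}$. Since $\Gamma_q\ge1$, each ratio is at most $\Gamma_q$, and it tends to $\Gamma_q$ as $\sigma\to0$.

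The \emph{noise amplification} $\kappa(\cT,N_1)\ge1$ is defined by
\[
\kappa^2=\frac1{\min_i\lambda_i}=\sup_g\frac{\frac1N\int_0^Ng(t)^2dt}{\frac1M\sum_jg(t_j)^2},
\]
where $g$ runs over the nonzero real signals of the form \eqref{eq:signal}. Clearly
\begin{equation}\label{eq:sandwich}
\kappa^{2q}/(2N)\le\Gamma_q\le\kappa^{2q}.
\end{equation}

From now on $M=\lfloor\rho N\rfloor$ with $\rho\ge2$, unless stated otherwise. If $N_1$ is known in advance, then $\kappa$ can be bounded in terms of $\rho$ alone (see Lemma \ref{lem:low}). Hence $\mathsf D_0$ and $\mathsf V_0$ are within constant factors of the known-band optima. Our goal is to make $\kappa$, $\Gamma_1$ and $\Gamma_2$ small for all $N_1\le RN$ with a single $\cT$.

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{|c|l|}
\hline
Notation & Description\\ \hline
$N$, $N_1$ & Number of harmonics and lowest harmonic\\
$M=\lfloor\rho N\rfloor$ & Number of samples per period\\
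$R$ & Tuning range: $1\le N_1\le RN$\\
$h$ & $\sqrt{(2/\rho)\ln R}$\\
$\kappa$ & Worst-case noise amplification\\
$\Gamma_1$, $\Gamma_2$ & Loss in the mean and in the variance of the distortion\\
$\ee(x)$ & $\exp(2\pi ix)$\\
$\|F\|$, $\|F\|_\infty$ & Root mean square and maximum modulus over a period\\ \hline
\end{tabular}
\caption{Main symbols.}
\end{table}

\section{Overview of Proof Techniques}\label{sec:overview}

This section explains where the exponent $h$ comes from. The full arguments are in the appendices.

\emph{Hiding a pulse from the sampler:} Consider a signal $F(t)\sin(2\pi\nu t)$, where the envelope $F$ has unit bandwidth and the carrier $\nu$ is an integer. Its samples are bounded if each $\nu t_j$ lies within $1/|F(t_j)|$ of an integer. By Dirichlet's theorem, this happens for some carrier of size at most about $\prod_j\max(1,|F(t_j)|)$. There is an envelope with peak about $e^s$ for which $\ln^+|F|$ is nearly a half-ellipse of area $s^2/2$. For a suitable translate of it, the product is about $e^{\rho s^2/2}$. Equating this to $R$ gives $s=h$.

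\emph{Showing that no pulse can hide:} A general signal is $\Real(\ee(ct)F(t))$ with a complex envelope $F$. Jitter makes the phases $ct_j$ random. A given envelope then produces bounded samples with probability about $e^{-U}$, where $U=\sum_j\ln^+|F(t_j)|$. The number of distinguishable envelopes with a given size profile is at most about $e^{2U/\rho}$. Thus for $\rho>2$ it remains to bound $U$ from below. We use the following inequality.

\begin{lemma}\label{lem:peak}
Let $F$ be a trigonometric polynomial of period $P$ whose harmonics lie among $k\le n$ consecutive integers. Let $\tau_j$, for $n$ consecutive values of $j$, satisfy $|\tau_j-jP/n|\le P/(20n)$. Then
\[
\sum_j\ln\big(1+|F(\tau_j)|^2\big)\ \ge\ 2(n-k+1)\,k\,\ln\cosh\Big(\frac{\ln^+\|F\|_\infty}{k}\Big)-n .
\]
\end{lemma}

See Appendix \ref{app:peak} for a proof. For two interlaced grids of total rate $\rho$ and a peak $e^s$, the lemma gives $U\gtrsim(\rho-2)s^2/2$. A pulse of height $e^s$ can therefore hide at a given place with probability at most about $e^{-\beta s^2}$, where
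\begin{equation}\label{eq:beta}
\beta=\frac{(\rho-2)^2}{2\rho},\qquad\text{so that}\qquad \sqrt{\frac{\ln R}{\beta}}=\frac{\rho}{\rho-2}\,h .
\end{equation}

\emph{All carriers and all places at once:} The number of places grows with $N$, so a union bound would not give constants independent of $N$. We use the local lemma instead. It also lets us count the places where a pulse of each height can hide, and these counts control $\Gamma_1$ and $\Gamma_2$. Low carriers see almost no randomness in their phases. For them, each pair of samples measures the signal and its derivative, which is enough.

\section{Main Results}\label{sec:main}

\subsection{Lower bound on the noise amplification}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $\rho\ge2$ and $2\le R\le e^N$. For every set $\cT$ of $\lfloor\rho N\rfloor$ sampling times there is an $N_1\le RN$ with
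\[
\kappa(\cT,N_1)\ge c_0\,\frac{e^{h}}{1+h}.
\]
\end{theorem}

See Appendix \ref{app:lower} for a proof. The set $\cT$ may be designed with knowledge of $R$.

\subsection{Upper bounds on the noise amplification and the distortion}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let $\rho>2$ and $\eta>0$, and put $\theta=(1+\eta)\rho/(\rho-2)$. There are constants $C$ and $N_0$, depending only on $\rho$ and $\eta$, with the following property. For every $N\ge N_0$ there is one set $\cT$ of $\lfloor\rho N\rfloor$ sampling times such that, for all $2\le R\le e^N$ and all $N_1\le RN$,
\[
\kappa(\cT,N_1)\le Ce^{\theta h},\qquad
\Gamma_q(\cT,N_1)\le C\Big(1+\frac{e^{2q\theta h}}{N}\Big)\quad(q=1,2).
\]
\end{theorem}

See Appendix \ref{app:upper} for a proof. Here $\cT$ depends neither on $R$ nor on the noise level. The bound on $\Gamma_q$ is stronger than what \eqref{eq:sandwich} gives, because only a few directions of the signal space are strongly amplified.

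\subsection{Thresholds for the mean and the variance}

\begin{corollary}\label{cor:threshold}
Fix $\rho>2$, $\alpha>0$ and $q\in\{1,2\}$. Let $R=\exp(\alpha\ln^2N)$ and
\[
\Gamma_q^*=\inf_{\cT}\max_{N_1\le RN}\Gamma_q(\cT,N_1).
\]
As $N\to\infty$, the quantity $\Gamma_q^*$ stays bounded if $\alpha<(\rho-2)^2/(8q^2\rho)$. It grows at least like a positive power of $N$ if $\alpha>\rho/(8q^2)$.
\end{corollary}

Since $e^h=N^{\sqrt{2\alpha/\rho}}$, this follows at once from Theorems \ref{thm:lower} and \ref{thm:upper} and from \eqref{eq:sandwich}. In particular, at any fixed rate above the Landau rate, a tuning range that is polynomial in $N$ costs only a constant factor in both the mean and the variance.

\begin{discussion}
One point made in \cite{MM} is that the expected distortion alone may be a misleading criterion. Corollary \ref{cor:threshold} gives a quantitative instance. If $\rho>4$, the interval
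\[
\frac{\rho}{32}<\alpha<\frac{(\rho-2)^2}{8\rho}
\]
is not empty. For such $\alpha$, a fixed sampler can match the known-band mean up to a constant factor, for all bands in the range and all noise levels. Yet every fixed sampler exceeds the known-band variance by a power of $N$, for some band and some noise level.
\end{discussion}

\subsection{Unlimited tuning range}\label{sec:unlimited}

Without a bound on $N_1$, half of the signal power is lost however many samples are taken.

\begin{proposition}\label{prop:unlimited}
Let $N$ be odd, let $M\ge N$ be any integer, and fix $\sigma>0$. Then
\[
\inf_{\cT}\sup_{N_1\ge1}\mathsf D=\frac{N\ps}{2}\Big(1+\frac1{1+2\gamma}\Big),\qquad
\inf_{\cT}\sup_{N_1\ge1}\mathsf V=\frac{N\ps^2}{2}\Big(1+\frac1{(1+2\gamma)^2}\Big).
\]
Uniform sampling attains both values.
\end{proposition}

See Appendix \ref{app:unlimited} for a proof.

\section{Extensions}\label{sec:ext}

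We now drop periodicity. For $c\ge1/2$, let $\mathcal B_c$ be the space of real finite-energy signals with spectrum in $\pm[c-\frac12,c+\frac12]$. For $\Lambda\subset\mathbb R$, let $\kappa(\Lambda,c)$ be the least constant such that
\[
\int g^2\le\kappa^2\,\frac1\rho\sum_{t\in\Lambda}g(t)^2\qquad\text{for all }g\in\mathcal B_c .
\]
We say that $\Lambda$ has \emph{uniform density} $\rho$ if every interval of length $L$ contains $(\rho+o(1))L$ of its points, uniformly in the position of the interval.

\begin{theorem}\label{thm:line}
Let $\rho>2$ and $\eta>0$, and let $c_0$, $C$ and $\theta$ be as above.
\begin{itemize}
\item[(a)] Every set $\Lambda$ of uniform density $\rho$ satisfies $\sup_{c\le R}\kappa(\Lambda,c)\ge c_0e^h/(1+h)$ for all $R\ge2$.
\item[(b)] There is a separated set $\Lambda$ of uniform density $\rho$ with $\sup_{c\le R}\kappa(\Lambda,c)\le Ce^{\theta h}$ for all $R\ge2$.
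\end{itemize}
\end{theorem}

See Appendix \ref{app:line} for a proof.

\begin{discussion}\label{disc:coset}
No fixed multicoset pattern has this growth rate. Let $\Lambda=\{\tau_1,\dots,\tau_p\}+P\mathbb Z$ and $c_1=\lceil P\rceil/P$. For any positive integer $L$, Dirichlet's theorem gives $\nu\le L^p$ such that every $\nu c_1\tau_j$ is within $1/L$ of an integer. Then $|\sin(2\pi\nu c_1t)|\le2\pi/L$ on all of $\Lambda$. Multiplying this carrier by a fixed envelope shows that $\sup_{c\le R}\kappa(\Lambda,c)$ is at least a constant, depending on $\Lambda$, times $R^{1/p}$.
\end{discussion}

\appendix

\section{Auxiliary Results}\label{app:tools}

\emph{Dirichlet's theorem.} For real numbers $t_j$ and positive integers $L_j$, finitely many in all, there is an integer $1\le\nu\le\prod_jL_j$ such that each $\nu t_j$ is within $1/L_j$ of an integer.

\emph{Jensen's inequality for compressions.} Let $W$ have orthonormal columns, and denote its rows by $W_j$. Let $D$ be positive and diagonal, and let $\varphi$ be convex on $(0,\infty)$. Applying Jensen's inequality to each eigenvector of $W^\dagger DW$ gives
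\begin{equation}\label{eq:jensen}
\tr\,\varphi(W^\dagger DW)\le\sum_j\|W_j\|^2\varphi(D_{jj}).
\end{equation}
The same argument applies to the $d\times d$ Toeplitz matrix $T_d(\omega)$ of a positive periodic function $\omega$. It shows that $\ln\det T_d(\omega)$ is at least $d$ times the mean of $\ln\omega$.

\begin{lemma}\label{lem:grid}
Let $F$ have period $P$ and harmonics among $n$ consecutive integers. If $|\tau_j-jP/n|\le\delta P/n$ for $n$ consecutive values of $j$, then
\[
\Big|\Big(\frac1n\sum_j|F(\tau_j)|^2\Big)^{1/2}-\|F\|\Big|\le(e^{\pi\delta}-1)\|F\|.
\]
\end{lemma}

\begin{proof}
After multiplying by an exponential, we may assume that the frequencies lie in $[-n/2P,n/2P]$. By Parseval's identity, the $l$th derivative has root mean square at most $(\pi n/P)^l\|F\|$ on the grid $jP/n$, with equality for $l=0$. Expand $F(\tau_j)$ in a Taylor series at $jP/n$ and apply the triangle inequality.
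\end{proof}

\begin{lemma}\label{lem:schur}
If $b$ is a polynomial of degree less than $k$, with maximum modulus $\|b\|_\infty$ on the unit circle, then
\[
\int_0^1\ln\big(1+|b(\ee(t))|^2\big)\,dt\ \ge\ 2k\ln\cosh\Big(\frac{\ln^+\|b\|_\infty}{k}\Big).
\]
\end{lemma}

\begin{proof}
By the Fej\'er--Riesz theorem there is a unique polynomial $a$ that has no zeros in the closed disc, has $a(0)>0$, and satisfies $|a|^2=1+|b|^2$ on the circle. Its degree is less than $k$, and the integral equals $2\ln a(0)$. By the maximum principle, $|b/a|<1$ in the closed disc. Put $\alpha=b(0)/a(0)$, write $|\alpha|=\tanh\zeta_1$, and define
\[
a_1=\cosh\zeta_1\,(a-\bar\alpha b),\qquad b_1=\cosh\zeta_1\,(b-\alpha a)/z .
\]
Then $b_1$ is a polynomial of degree less than $k-1$, and $|a_1|^2=1+|b_1|^2$ on the circle. The polynomial $a_1$ has no zeros in the closed disc, and $a_1(0)=a(0)/\cosh\zeta_1$. So $a_1$ is the factor associated with $b_1$. Solving for $a$ and $b$ gives $|a|+|b|\le e^{\zeta_1}(|a_1|+|b_1|)$ on the circle.

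After $k$ steps we reach the pair $(a_k,b_k)=(1,0)$. Hence
\[
\ln a(0)=\sum_{l=1}^k\ln\cosh\zeta_l,\qquad \ln^+\|b\|_\infty\le\sum_{l=1}^k\zeta_l .
\]
The claim follows because $\ln\cosh$ is convex and increasing on $[0,\infty)$.
\end{proof}

We use the local lemma in the following form \cite{EL,HSS}. Consider finitely many events $B$, each determined by a set $S(B)$ of independent variables. Call two events adjacent if their sets meet. Suppose that numbers $x_B\in(0,1)$ satisfy $\PP(B)\le x_B\prod_{B'\sim B}(1-x_{B'})$. Then with positive probability no $B$ occurs. Moreover, under the law $\PP^*$ conditioned on this, every event $E$ determined by the variables satisfies $\PP^*(E)\le\PP(E)\prod_{B\sim E}(1-x_B)^{-1}$. The next lemma is an immediate consequence.

\begin{lemma}\label{lem:lll}
Suppose that $\PP(B)\le2^{-|S(B)|}x_B$ for every $B$, and that $\sum_{B:\,j\in S(B)}x_B\le\frac12$ for every variable $j$. Then $\PP^*$ is well defined, and $\PP^*(E)\le2^{|S(E)|}\PP(E)$ for every event $E$ determined by a set $S(E)$ of the variables.
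\end{lemma}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:peak} (Section \ref{sec:overview})}\label{app:peak}

Put $d=n-k+1$ and $\Omega=\operatorname{diag}(1+|F(\tau_j)|^2)$. Let $V$ be the $n\times d$ matrix with entries $\ee(l\tau_j/P)$, $0\le l<d$. All eigenvalues of $\Omega$ are at least one. By Cauchy interlacing, $\det\Omega$ is therefore at least the determinant of the compression of $\Omega$ to the range of $V$:
\[
\det\Omega\ge\frac{\det(V^\dagger\Omega V)}{\det(V^\dagger V)} .
\]
If $p$ has harmonics $0,\dots,d-1$, then $pF$ has harmonics among $n$ consecutive integers. Apply Lemma \ref{lem:grid} to $p$ and to $pF$. With $x=e^{\pi/20}-1$, we get
\[
V^\dagger\Omega V\succeq n(1-x)^2\,T_d(1+|F|^2),\qquad V^\dagger V\preceq n(1+x)^2I .
\]
Since $2\ln\frac{1+x}{1-x}<1$, it follows that
\[
\ln\det\Omega\ge\frac dP\int_0^P\ln(1+|F|^2)\,dt-n .
\]
Lemma \ref{lem:schur} completes the proof. \qed

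\subsection{Proof of Theorem \ref{thm:lower} (Section \ref{sec:lower})}\label{app:lower}

Because $\kappa\ge1$, we may assume $h\ge42$. Put $u=h-38\ge4$, and note that $u^2\le h^2\le N$. With $b=1-1/u$ and $a=u/(\pi b)\le u/2$, define
\begin{equation}\label{eq:pulse}
\Phi(t)=\cos\big(\pi b\sqrt{t^2-a^2}\big)\Big(\frac{\sin(\pi t/2u)}{\pi t/2u}\Big)^2 .
\end{equation}
This function is entire of exponential type at most $\pi$, and it is real and integrable on the line. So its Fourier transform vanishes outside $(-\frac12,\frac12)$. We have $\Phi(0)=\cosh u$ and
\[
|\Phi(t)|\le e^{\pi b\sqrt{a^2-t^2}}\quad(|t|\le a),\qquad |\Phi(t)|\le\min(1,u^2/t^2)\quad(|t|\ge a).
\]
The periodization $F(t)=\sum_l\Phi(t+lN)$ is a real trigonometric polynomial with harmonics of modulus less than $N/2$. For $|t|\le N/2$ it satisfies $|F-\Phi|\le\pi^2u^2/N^2\le1$.

Let $L(y)=\max(1,\lceil|y|\rceil)$ and $\psi(y)=\min(1,y^2)+\ln L(y)$. For $|t|\le a$ we have $\psi(F)\le\pi b\sqrt{a^2-t^2}+3$, and the integral of this bound is at most $u^2/2+4u$. For $a\le|t|\le N/2$ we have $|F|\le\min(2,4u^2/t^2)$ and $\psi(F)\le2F^2$, so this range contributes at most $31u$. Therefore
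\begin{equation}\label{eq:area}
\int_{-N/2}^{N/2}\psi(F)\,dt\le\frac{u^2}2+35u<\frac{h^2}2 .
\end{equation}
Averaging over translations, we find a $\tau$ for which the values $F_j=F(t_j-\tau)$ satisfy
\[
\sum_j\psi(F_j)\le\frac MN\cdot\frac{h^2}2\le\ln R .
\]
In particular $\prod_jL(F_j)\le R$. Dirichlet's theorem gives an integer $1\le\nu\le R$ such that each $\nu t_j$ is within $1/L(F_j)$ of an integer.

Consider $g(t)=F(t-\tau)\sin(2\pi\nu t)$. It has the form \eqref{eq:signal} with $N_1=\nu N-\lfloor(N-1)/2\rfloor\in[1,RN]$. Its samples satisfy $|g(t_j)|\le2\pi\min(1,|F_j|)$, so $\sum_jg(t_j)^2\le4\pi^2\ln R$. Since $F$ has at most $N$ harmonics, the Cauchy--Schwarz inequality gives
\[
\int_0^Ng^2=\frac12\int_0^NF^2\ge\frac12F(0)^2 .
\]
Using $M/N\ge\rho/2$, we conclude that
\[
\kappa^2\ge\frac MN\cdot\frac{F(0)^2}{8\pi^2\ln R}\ge\frac{(\cosh u-1)^2}{8\pi^2h^2}.
\]
This proves the theorem. \qed

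\subsection{Proof of Theorem \ref{thm:upper} (Section \ref{sec:upper})}\label{app:upper}

Let $m=\lfloor M/2\rfloor\ge N$ and $r=m/N$, so that $r\to\rho/2$ as $N\to\infty$. Put $x_j=j/r$. For a small $\delta>0$, the sampling times are
\begin{equation}\label{eq:pairs}
t_{j,1}=x_j+\frac{\delta\,\xi_{j,1}}r,\qquad t_{j,2}=x_j+\frac{\delta\,(2+\xi_{j,2})}r ,
\end{equation}
where $\xi_{j,i}\in[0,1]$ has period $m$ in $j$. If $M$ is odd, we add one arbitrary time, which is never used. We will choose $\delta$ in Step 3. Constants in Steps 1 and 2 do not depend on it.

\subsubsection*{Step 1: Low bands}

\begin{lemma}\label{lem:low}
Let $B=N_2/N$. If $B\delta\le1/400$, then $\kappa\le C_\rho/(B\delta)$ for every choice of the $\xi_{j,i}$.
\end{lemma}

This lemma also holds for $\rho=2$. Taking $\delta=1/(400B)$ gives the bound for a known band that was quoted in Section \ref{sec:def}.

\begin{proof}
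Write $|\cdot|_m$ for the root mean square over $j$ modulo $m$. Let $g$ be of the form \eqref{eq:signal}. Each residue class modulo $m$ contains at most one positive harmonic $\ell$ of $g$ and at most one negative harmonic $-\ell'$. If it contains both, then $\ell+\ell'\ge\max(2N_1,m)\ge N_2/2$. In that case the matrix
\[
\begin{pmatrix}1&1\\ \ell/N_2&-\ell'/N_2\end{pmatrix}
\]
has determinant at least $1/2$ in modulus and norm at most $2$. Parseval's identity on the grid therefore gives
\[
|g(x_j)|_m^2+\frac{|g'(x_j)|_m^2}{(2\pi B)^2}\ge\frac{\|g\|^2}{16},\qquad |g^{(l)}(x_j)|_m\le\sqrt2\,(2\pi B)^l\|g\| .
\]
Let $d_j=(g(t_{j,2})-g(t_{j,1}))/(t_{j,2}-t_{j,1})$, which is an average of $g'$ over points within $3\delta$ of $x_j$. By Taylor's formula, both $|g(t_{j,1})-g(x_j)|_m$ and $|d_j-g'(x_j)|_m/(2\pi B)$ are at most $\sqrt2\,(e^{6\pi B\delta}-1)\|g\|\le\sqrt2\,\|g\|/16$. Hence
\[
|g(t_{j,1})|_m^2+\frac{|d_j|_m^2}{(2\pi B)^2}\ge\frac{\|g\|^2}{64}.
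\]
The lemma follows because $t_{j,2}-t_{j,1}\ge\delta/r$.
\end{proof}

\subsubsection*{Step 2: The probability that a pulse can hide}

Let the $\xi_{j,i}$, for $j$ modulo $m$, be independent and uniform on $[0,1]$. Fix a small $\varepsilon>0$. An \emph{envelope} is a finite linear combination $f$ of exponentials with frequencies in $[-\frac12-\varepsilon,\frac12+\varepsilon]$. Write $f_j$ for the maximum of $|f|$ on $[x_j,x_{j+1}]$.

For integers $a$ and $s\ge1$, put
\[
n_s=2\lceil s^{3/2}\rceil,\qquad J(a,s)=\{j:-n_s/2\le j-a<n_s/2\}.
\]
Let $E(c,a,s)$ be the event that some envelope $f$ satisfies
\begin{equation}\label{eq:event}
\begin{gathered}
f_a=1,\qquad f_j\le3(1+|j-a|)^2\quad\text{for all }j\in\mathbb Z,\\
\big|\Real\big(\ee(ct_{j,i})f(t_{j,i})\big)\big|<e^{-s}\quad\text{for all }j\in J(a,s),\ i=1,2 .
\end{gathered}
\end{equation}
This event is an open set, and it depends only on the pairs with $j\in J(a,s)$. Translating $f$ and changing its phase shows that it has period $m$ in $a$.

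\begin{lemma}\label{lem:tail}
Let $0<\beta_1<\beta$, with $\beta$ as in \eqref{eq:beta}. There are $\varepsilon,\delta_0,s_0,N_0>0$, depending only on $\rho$ and $\beta_1$, such that
\[
\PP\big(E(c,a,s)\big)\le2^{-n_s}e^{-\beta_1s^2}
\]
whenever $N\ge N_0$, $\delta\le\delta_0$, $c\ge1/(500\delta)$, $s_0\le s\le\frac12\ln c$ and $n_s\le m$.
\end{lemma}

\begin{proof}
We may take $a=0$. Write $n=n_s$ and $P=n/r$, both of order $s^{3/2}$. Below, $C$ depends only on $\rho$ and $\varepsilon$, and $s$ is large in terms of these.

\emph{Separating position from phase.} Divide the range of each $t_{j,i}$ into $\lceil c\delta/r\rceil$ equal intervals. Condition on the intervals that contain the $2n$ times with $j\in J(0,s)$, and call their left endpoints $\tau_{j,i}$. Each interval has length between $1/(500rc)$ and $1/c$. So $|t_{j,i}-\tau_{j,i}|\le e^{-2s}$, and the phases $ct_{j,i}$ modulo one are conditionally independent, with densities at most $C$. It suffices to bound the conditional probability.

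\emph{Reduction to a polynomial.} Suppose that $f$ satisfies \eqref{eq:event}. Then $|f(y)|\le C(1+|y|)^2$, and $|f(y_0)|=1$ for some $y_0\in[0,1]$. Put
\[
w(y)=\Big(\frac{\sin(2\pi\varepsilon(y-y_0)/s)}{2\pi\varepsilon(y-y_0)/s}\Big)^s,\qquad \phi(y)=\sum_{l\in\mathbb Z}(fw)(y+lP).
\]
The window $w$ is real, is bounded by one, and has spectrum in $[-\varepsilon,\varepsilon]$. Hence $\phi$ lies in the space of trigonometric polynomials of period $P$ with frequencies in $[-\frac12-2\varepsilon,\frac12+2\varepsilon]$. Let $k$ be the complex dimension of this space. For large $N$ and $s$,
\begin{equation}\label{eq:kn}
k/n=2/\rho+O(\varepsilon),
\end{equation}
with an implied constant depending only on $\rho$. In particular $k<n$ if $\varepsilon$ is small.

For $|y|\ge P/2$ we have $|w(y)|\le(Cs/|y|)^s$, and $Cs/P\to0$. It follows that $|\phi-fw|\le e^{-s}$ on $[-P/2,P/2]$. This interval contains all $2n$ sampling times. Thus $\frac12\le\|\phi\|_\infty\le CP^2$, and Bernstein's inequality gives $\|\phi'\|_\infty\le CP^2$. Consequently
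\[
\big|\Real\big(\ee(ct_{j,i})\phi(\tau_{j,i})\big)\big|\le2e^{-s}+CP^2e^{-2s}\le3e^{-s}.
\]

Consider the polynomials $F$ whose coefficients are each within $1/k$ of those of $e^s\phi/3$. They form a set of volume at least $k^{-2k}$ in $\mathbb C^k$. Each of them belongs to
\[
\mathcal F=\{F:\ e^{s-2}\le\|F\|_\infty\le e^{2s}\}
\]
and satisfies $|\Real(\ee(ct_{j,i})F(\tau_{j,i}))|\le2$ at all $2n$ nodes. For a fixed $F$, the last condition has conditional probability at most $C^ne^{-U(F)}$, where
\[
U(F)=\frac12\sum_{j,i}\ln\big(1+|F(\tau_{j,i})|^2\big).
\]
By Fubini's theorem, the conditional probability of $E(c,0,s)$ is at most
\begin{equation}\label{eq:integral}
k^{2k}C^n\int_{\mathcal F}e^{-U(F)}\,dF .
\end{equation}

\emph{The volume of a size profile.} Split $\mathcal F$ according to the integers
\[
u_{j,i}=\big\lceil\tfrac12\ln(1+|F(\tau_{j,i})|^2)\big\rceil\in[0,3s].
\]
There are at most $(3s+1)^{2n}$ parts. Let $V$ be the $2n\times k$ matrix that evaluates $F$ at the nodes, and let $D=\operatorname{diag}(e^{-2u_{j,i}})$. The part with profile $u$ lies in the ellipsoid defined by $\|D^{1/2}VF\|_2^2\le2n$, whose volume is
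\[
\frac{(2\pi n)^k}{k!\,\det(V^\dagger DV)} .
\]
For each $i$, the nodes are within $3\delta P/n$ of the grid $jP/n$. If $\delta_0$ is small, Lemma \ref{lem:grid} gives $V^\dagger V\succeq2n(1-\varepsilon)I$. The rows of $W=V(V^\dagger V)^{-1/2}$ then have squared norm at most $\lambda/2$, where $\lambda=k/((1-\varepsilon)n)$. For small $\varepsilon$ we have $\lambda<1$. By \eqref{eq:jensen} with $\varphi=-\ln$,
\[
\ln\det(W^\dagger DW)\ge-\lambda\sum u_{j,i}.
\]
So the part has volume at most $C^n\exp(\lambda\sum u_{j,i})$. On this part, $U\le\sum u_{j,i}\le U+2n$. Therefore \eqref{eq:integral} is at most
\[
\exp\Big(-(1-\lambda)\min_{\mathcal F}U+Cn\ln s\Big).
\]

\emph{The cost of a peak.} Apply Lemma \ref{lem:peak} to each of the two families of nodes. Since $s/k\to0$ and $n=o(s^2)$, every $F\in\mathcal F$ satisfies
\[
U(F)\ge2(n-k+1)\,k\ln\cosh\frac{s-2}k-n=\Big(\frac nk-1-o(1)\Big)s^2 .
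\]
By \eqref{eq:kn},
\[
(1-\lambda)\Big(\frac nk-1\Big)=\Big(1-\frac2\rho\Big)\Big(\frac\rho2-1\Big)+O(\varepsilon)=\beta+O(\varepsilon).
\]
Finally, $n\ln s=o(s^2)$. Choosing first $\varepsilon$ small and then $s_0$ large proves the lemma.
\end{proof}

\subsubsection*{Step 3: Choosing the jitter}

Choose $\beta_2<\beta_1<\beta$ with $\sqrt{\beta/\beta_2}<1+\eta$. Take $\varepsilon<1/2$, $\delta_0$ and an integer $s_0$ from Lemma \ref{lem:tail}. Put
\[
\mathcal C=\varepsilon\mathbb Z\cap\Big[\frac1{500\delta},\,2e^N\Big],\qquad s(c)=\Big\lceil\sqrt{(\ln c)/\beta_2}\,\Big\rceil .
\]
Now fix $\delta\le\min(\delta_0,1/2000)$, independently of $N$, so small that $s_0\le s(c)\le\frac12\ln c$ on $\mathcal C$ and
\begin{equation}\label{eq:sums}
\sum_{c\in\mathcal C}n_{s(c)}\,c^{-\beta_1/\beta_2}\le\frac12,\qquad \sum_{c\in\mathcal C}s(c)\,c^{-3}<1 .
\end{equation}
This is possible because both series converge when summed over all large $c\in\varepsilon\mathbb Z$. For large $N$ we also have $n_{s(c)}=O(N^{3/4})\le m$ on $\mathcal C$.

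Apply Lemma \ref{lem:lll}. The variables are the $m$ pairs $(\xi_{j,1},\xi_{j,2})$. The events are $E(c,a,s(c))$, for $c\in\mathcal C$ and $a$ modulo $m$, with weights $x_B=c^{-\beta_1/\beta_2}$. The hypotheses hold by Lemma \ref{lem:tail} and \eqref{eq:sums}. Under the resulting law $\PP^*$, none of these events occurs.

For $s_0\le s<s(c)$, let $Z(c,s)$ count the $a$ modulo $m$ for which $E(c,a,s)$ occurs. Put
\[
z=z(c,s)=\big\lceil e^2m\,e^{-\beta_1s^2}+3\ln c\big\rceil .
\]
Each window $J(a,s)$ meets fewer than $2n_s$ windows modulo $m$. So if $Z(c,s)\ge2n_sz$, then $z$ of the events occur on pairwise disjoint windows. Events on disjoint windows are independent under $\PP$. Lemmas \ref{lem:lll} and \ref{lem:tail} therefore give
\[
\PP^*\big(Z(c,s)\ge2n_sz\big)\le\binom mz e^{-\beta_1s^2z}\le e^{-z}\le c^{-3}.
\]
By \eqref{eq:sums}, we can fix a choice of the jitter such that, for all $c\in\mathcal C$,
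\begin{equation}\label{eq:good}
\text{no }E(c,a,s(c))\text{ occurs},\qquad Z(c,s)<2n_s\,z(c,s)\quad\text{for }s_0\le s<s(c).
\end{equation}
This defines $\cT$.

\subsubsection*{Step 4: A weighted sampling inequality}

Let $N_1\le RN$ with $2\le R\le e^N$. If $N_2/N\le1/(400\delta)$, then Lemma \ref{lem:low} and \eqref{eq:sandwich} give the theorem. Otherwise there is a $c\in\mathcal C$ within $\varepsilon$ of the center $(N_1+N_2)/(2N)$ of the band, and $c\le2R$. Every signal $g$ of the form \eqref{eq:signal} can then be written as $\Real(\ee(ct)f(t))$, with the envelope
\[
f(t)=\sum_{\ell=N_1}^{N_2}(A_\ell-iB_\ell)\,\ee\big((\ell/N-c)t\big).
\]
The sequence $f_j$ has period $m$, and so does $y_j=g(t_{j,1})^2+g(t_{j,2})^2$.

Let $s_a\le s(c)$ be the least $s\ge s_0$ for which $E(c,a,s)$ does not occur. If $f_a>0$, the envelope $f/f_a$ must violate one of the inequalities in \eqref{eq:event}. In every case,
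\begin{equation}\label{eq:local}
f_a^2\le e^{2s_a}\sum_{j\in J(a,s_a)}y_j+\frac19\sum_{j\in\mathbb Z}\frac{f_j^2}{(1+|j-a|)^4}.
\end{equation}
Define the periodic weights
\[
L_a=n_{s_a}e^{s_a},\qquad K_a=\max_{j\in\mathbb Z}\frac{L_j}{1+|j-a|}.
\]
They do not depend on $g$. They satisfy $K_j\le(1+|j-a|)K_a$ for all $j$, and $e^{s_a}/K_a\le(1+|j-a|)^{-1}$ for $j\in J(a,s_a)$.

Divide \eqref{eq:local} by $K_a^2$ and sum over one period. Since $\sum_{l\in\mathbb Z}(1+|l|)^{-2}<3$, we obtain
\[
\sum_a\frac{f_a^2}{K_a^2}\le3\sum_jy_j+\frac13\sum_a\frac{f_a^2}{K_a^2}.
\]
Absorbing the last term gives
\begin{equation}\label{eq:weighted}
\sum_{a=1}^m\frac{|f(x_a)|^2}{K_a^2}\le\frac92\sum_{j=1}^my_j .
\end{equation}

Identify the real coefficient vector with $(A_\ell-iB_\ell)_\ell\in\mathbb C^N$. Let $W$ be the $m\times N$ matrix with entries $m^{-1/2}\ee(\ell a/m)$. Its columns are orthonormal, and its rows have squared norm $N/m$. Put $D=\operatorname{diag}(K_a^{-2})$. Then \eqref{eq:weighted} says that $G\succeq\frac{4m}{9M}W^\dagger DW$ as real quadratic forms. By monotonicity of eigenvalues and \eqref{eq:jensen},
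\begin{equation}\label{eq:final}
\kappa\le C\max_aL_a,\qquad \Gamma_q\le\frac Cm\sum_{a=1}^mK_a^{2q}\le\frac{3C}m\sum_{a=1}^mL_a^{2q}.
\end{equation}

If $s_a=s+1>s_0$, then $E(c,a,s)$ occurs. So \eqref{eq:good} yields
\begin{align*}
\sum_{a=1}^mL_a^{2q}&\le Cm+C\sum_{s=s_0}^{s(c)-1}n_s\big(me^{-\beta_1s^2}+\ln c\big)\big(n_{s+1}e^{s+1}\big)^{2q}\\
&\le C\big(m+(\ln c)^Ce^{2qs(c)}\big).
\end{align*}
Also $\max_aL_a\le n_{s(c)}e^{s(c)}$. Finally, \eqref{eq:beta} gives
\[
s(c)\le\sqrt{\beta/\beta_2}\;\frac{\rho}{\rho-2}\,h+C .
\]
Since $\sqrt{\beta/\beta_2}<1+\eta$, the powers of $\ln c\le C(1+h^2)$ are absorbed by the slack in the exponent. Substituting into \eqref{eq:final} proves the theorem. \qed

\subsection{Proof of Proposition \ref{prop:unlimited} (Section \ref{sec:unlimited})}\label{app:unlimited}

By \eqref{eq:DV}, each criterion is a constant times $\sum_i\varphi(\lambda_i)$ for a convex function $\varphi$. We show that the minimax value of this sum is $N(\varphi(0)+\varphi(2))$.

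For uniform sampling, each residue class modulo $M$ contains at most two of the harmonics $\pm\ell$. A class with one harmonic contributes the eigenvalue $1$, and a class with two contributes $0$ and $2$. By convexity, the sum is at most $N(\varphi(0)+\varphi(2))$.

Now let $\cT$ be arbitrary. Dirichlet's theorem gives integers $\nu\to\infty$ with $\ee(\nu t_j/N)\to1$ for all $j$. Take $N_1=\nu-(N-1)/2$. Then the entries of $QQ^\dagger$ converge to $\sum_{|l|<N/2}\ee(l(t_j-t_{j'})/N)$, and this limit matrix has rank at most $N$. So $N$ eigenvalues of $G$ tend to zero, while the mean of the other $N$ tends to $2$. Convexity gives the matching lower bound. \qed

\subsection{Proof of Theorem \ref{thm:line} (Section \ref{sec: ext})}\label{app:line}

(a) For an integrable function $v\ge0$, the average of $\sum_{t\in\Lambda}v(t-\tau)$ over $\tau\in[0,L]$ tends to $\rho\int v$ as $L\to\infty$. Taking $v=g^2$ shows that $\kappa\ge1$, so we may again assume $h\ge42$.

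We repeat Appendix \ref{app:lower} with the pulse $\Phi$ of \eqref{eq:pulse} in place of its periodization. The estimate \eqref{eq:area} holds for $\int_{\mathbb R}\psi(\Phi)$. Hence $\sum_{t\in\Lambda}\psi(\Phi(t-\tau))\le\ln R$ for some $\tau$. Only finitely many of the integers $L(\Phi(t-\tau))$ exceed one, so Dirichlet's theorem applies. It gives $1\le\nu\le R$ such that $g(t)=\Phi(t-\tau)\sin(2\pi\nu t)\in\mathcal B_\nu$ satisfies
\[
\sum_{t\in\Lambda}g(t)^2\le4\pi^2\ln R,\qquad \int g^2=\frac12\int\Phi^2\ge\frac12\Phi(0)^2 .
\]
The bound follows as before.

(b) Take the periodic sets \eqref{eq:pairs} of Theorem \ref{thm:upper}. Recall that $\delta$ does not depend on $N$ and that only the paired samples were used. Along a subsequence of $N\to\infty$, every $t_{j,i}$ converges. The limit set $\Lambda$ has the form \eqref{eq:pairs} with $r=\rho/2$, so it is separated and has uniform density $\rho$.

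Let $c\le R$, and let $g\in\mathcal B_c$ have a smooth Fourier transform supported inside the open bands. Its periodization $\sum_lg(t+lN)$ has the form \eqref{eq:signal} for some $N_1\le RN$. Apply Theorem \ref{thm:upper} to it and let $N\to\infty$ along the subsequence. Since $g$ decays rapidly, we obtain
\[
\int g^2\le C^2e^{2\theta h}\,\frac1\rho\sum_{t\in\Lambda}g(t)^2 .
\]
Such $g$ are dense in $\mathcal B_c$. Sampling on a separated set is a bounded map from $\mathcal B_c$ to $\ell^2$, by the Plancherel--P\'olya inequality. So the estimate holds on all of $\mathcal B_c$. \qed

\end{document}
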